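# Classical solutions and a sharp dimension-free Schauder estimate for the Rochberg–Semmes interpolation of two convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the kernel in the Bauschke–Wang average is replaced, infinitesimally, by a multiple of the Hessian of the function being averaged, one obtains the $p$-interpolation equation of Rochberg and Semmes. We solve the Dirichlet problem for this degenerate elliptic equation when $1<p<\infty$ and the data are functions on $\mathbb R^n$ with Hessians between $1/K$ and $K$. If the data have finite $C^r$ seminorms and $2<r<2K/(K-1)$, then there is a unique classical solution, and it is locally of class $C^r$. For $r>2$, its spatial $C^r$ seminorm is controlled by those of the data, independently of $n$, if and only if $r<2K/(K-1)$. Smooth data need not have a smooth solution, even when $n=1$. For smooth, strongly convex squared norms, the solution is $C^{2+\gamma}$ away from the origin.

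**2020 Mathematics Subject Classification:** Primary 52A41, 35J70; Secondary 46B70, 60G44.

**Keywords:** Burkholder's inequality, convex function, Fenchel conjugate, kernel average, Rochberg–Semmes equation, Schauder estimate.

## 1 Introduction

Let $X=\mathbb R^n$ carry the Euclidean norm, let $q=\frac12|\cdot|^2$, and let $f^*$ denote the Fenchel conjugate of $f$. For $K>1$, put
$$\Gamma_K(X):=\{f\colon X\to\mathbb R:\ f-q/K\text{ and }Kq-f\text{ are convex}\},\qquad r_K:=\frac{2K}{K-1}.$$
The class $\Gamma_K(X)$ is closed under conjugation. Any bounds $0<\alpha\le\nabla^2f\le\beta$ with $\alpha<\beta$ take this form, with $K=\sqrt{\beta/\alpha}$, after $f$ is multiplied by a constant. For $r>2$ and $d:=\lceil r\rceil-1$, set
$$[f]_r:=\sup_{x\ne y}\frac{\|\nabla^df(x)-\nabla^df(y)\|}{|x-y|^{r-d}},$$
where multilinear forms carry the operator norm. A function is *of class $C^r$* if this seminorm is locally finite. For an integer $r>2$, this means $C^{r-1,1}$. A function is *tame* if it is $C^\infty$ and each derivative of order at least two is bounded.

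Bauschke and Wang [3] introduced the kernel average
$$P(1-\theta,f_0,\theta,f_1,g)(x)=\inf_{(1-\theta)y_0+\theta y_1=x}\big\{(1-\theta)f_0(y_0)+\theta f_1(y_1)+\theta(1-\theta)g(y_0-y_1)\big\}.$$
They computed its conjugate and showed that, for suitable kernels $g$, it inherits essential smoothness from the data. We study the smoothness of an average that needs no kernel.

Let $1\le p\le\infty$, $\kappa=1/p$, and $\theta\in[0,1]$. Let $(W,W')$ be a planar Brownian motion with augmented natural filtration $(\mathcal F_t)$, and set
$$B_t=\theta+\sqrt\kappa\,W_t+\sqrt{1-\kappa}\,W'_t,\qquad \tau=\inf\{t: B_t\in\{0,1\}\}.$$
Write $L^s=L^s(\mathcal F_\tau;X)$. Itô's representation theorem gives the orthogonal decomposition $L^2=X\oplus V\oplus V'$. Here $V$ and $V'$ consist of the integrals $\int_0^\tau a\,dW$ and $\int_0^\tau a\,dW'$, respectively, with $a$ predictable and $\mathbb E\int_0^\tau|a|^2dt<\infty$. We denote the projection onto $V$ by $\Pi$, and refer to [14] for stochastic calculus.

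**Definition 1.1 ($p$-average)** *The $p$-average of $f_0,f_1\in\Gamma_K(X)$ is*
$$F(\theta,x):=\inf_{u\in x+V}\mathbb E\,f_{B_\tau}(u).\tag{1}$$

**Example 1.2 (arithmetic and epigraphical averages)** If $p=\infty$, then $\mathbb E[u\mid B_\tau]=x$ for all $u\in x+V$, and Jensen's inequality gives $F=(1-\theta)f_0+\theta f_1$. If $p=1$, then $x+V$ contains every function of $B_\tau$ with mean $x$, and $F$ is the epigraphical average.

**Example 1.3 (kernel average)** Let $q_H=\frac12\langle H\cdot,\cdot\rangle$ with $H$ positive definite, let $f_i=q_H+\langle\ell_i,\cdot\rangle$, and put $\ell=\ell_1-\ell_0$. The minimizer in (1) is $x-\sqrt\kappa\,W_\tau H^{-1}\ell$. Since $\mathbb E\tau=\theta(1-\theta)$,
$$F(\theta,\cdot)=(1-\theta)f_0+\theta f_1-\tfrac\kappa2\theta(1-\theta)\langle H^{-1}\ell,\ell\rangle=P\big(1-\theta,f_0,\theta,f_1,(p-1)q_H\big).$$

If a family of functions is required to follow Example 1.3 to second order at every point, with $H$ its own Hessian, then it must satisfy
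$$\partial_\theta^2F=\frac1p\big\langle(\nabla^2F)^{-1}\nabla\partial_\theta F,\nabla\partial_\theta F\big\rangle,\qquad F(0,\cdot)=f_0,\quad F(1,\cdot)=f_1.\tag{2}$$
This equation is due to Semmes [16], following Rochberg [15]. For $p=2$ it is invariant under conjugation and is a real counterpart of complex interpolation. Cordero-Erausquin and Klartag [7, Section 3] related its smooth solutions to the Brunn–Minkowski and Santaló inequalities. They left existence, uniqueness and regularity aside, expecting Perron's method to give generalized solutions (compare [6]). The difficulty is that the linearization of (2) has rank at most two in $n+1$ variables.

Our aim is a classical theory for (2) with $1<p<\infty$ and data in $\Gamma_K(X)$. In Section 2 we show that if $[f_i]_r<\infty$ for some $2<r<r_K$, then (1) is the unique classical solution, it is of class $C^r$, and
$$[F(\theta,\cdot)]_r\le C(r,K)\max\{[f_0]_r,[f_1]_r\}.\tag{3}$$
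Section 3 proves that, for each $p$ and each $r\ge r_K$, no constant independent of $n$ works in (3). For example, a dimension-free bound on third derivatives holds exactly when $\beta/\alpha<9$. Section 4 gives tame data on $\mathbb R$ whose solution is not smooth. Section 5 treats norms.

## 2 Main Results

Henceforth $1<p<\infty$, $0<\theta<1$, and $f_0,f_1\in\Gamma_K(X)$. We write $f$ for the random function $f_{B_\tau}$ and $F^*$ for the conjugate of $F$ in the variable $x$.

**Fact 2.1 (Burkholder's inequality)** (See [5], and [17] for this form.) *Let $M,N$ be continuous, $L^2$-bounded, $X$-valued martingales with $|M_0|=|N_0|$ and the same scalar quadratic variation. Then $\|N_\infty\|_s\le(s-1)\|M_\infty\|_s$ for $2\le s<\infty$.*

In particular, the reflection $S:=2\Pi-\mathrm{Id}$ has norm at most $s-1$ on $L^s$. We combine this with Minty's parametrization of a monotone operator.

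**Lemma 2.2** *Let $2\le s<r_K$. Let $T$ be an $\mathcal F_\tau$-measurable random map that is almost surely the gradient of a function in $\Gamma_K(X)$, with $T0\in L^s$. For each $x\in X$ there is a unique $u\in x+V$ such that $Tu\in X+V'$, and*
$$\|u\|_s+\|Tu\|_s\le C(s,K)\big(|x|+\|T0\|_s\big).\tag{4}$$
*If $\tilde u$ corresponds to another such map $\tilde T$ and the same $x$, then*
$$\|\tilde u-u\|_2\le C(K)\|\tilde Tu-Tu\|_2.\tag{5}$$

*Proof.* The map $R=(\mathrm{Id}-T)(\mathrm{Id}+T)^{-1}$ is Lipschitz with constant $k=(K-1)/(K+1)$. For smooth $T$ this follows from the eigenvalues of its derivative, and in general by mollification. Since $R(T0)=-T0$, we have $|R0|\le2|T0|$.

Put $e=u+Tu$, so that $Re=2u-e$. The two conditions on $u$ are equivalent to $u=x+\Pi e$, that is, to
$$e=SRe+2x.$$
The inequality $s<r_K$ says that $k(s-1)<1$. The right-hand side is therefore a contraction on both $L^2$ and $L^s$, which gives existence, uniqueness and (4). To get (5), apply (4) with $x=0$ to $z\mapsto\tilde T(u+z)-Tu$. ■

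**Proposition 2.3 (Fenchel conjugate)** *The function $F^*$ is the $p'$-average of $f_0^*,f_1^*$, where $1/p+1/p'=1$, and $F(\theta,\cdot)\in\Gamma_K(X)$. The minimizer in (1) is given by Lemma 2.2 with $T=\nabla f$. For all $u\in x+V$ and $v\in X+V'$,*
$$0\le\mathbb Ef(u)-F(\theta,x)\le\tfrac K2\,\mathbb E|v-\nabla f(u)|^2.\tag{6}$$

*Proof.* Exchanging $W$ and $W'$ shows that the $p'$-average of the conjugates is $G(y)=\inf_{v\in y+V'}\mathbb Ef^*(v)$. For $u\in x+V$ and $v\in y+V'$,
$$\mathbb Ef(u)+\mathbb Ef^*(v)\ge\mathbb E\langle u,v\rangle=\langle x,y\rangle,$$
with equality if $v=\nabla f(u)$. By Lemma 2.2, equality occurs for every prescribed $x$ and, by symmetry, for every prescribed $y$. Hence $F(\theta,\cdot)$ and $G$ are conjugate to each other, and the minimizer is as stated. The middle term of (6) is at most $\mathbb E[f(u)+f^*(v)-\langle u,v\rangle]$, and (6) follows because $\nabla f^*$ is $K$-Lipschitz.

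Finally, $Kq-F(\theta,\cdot)=\sup_{w\in V}\big(Kq-\mathbb Ef(\cdot+w)\big)$ is convex. So is $Kq-G$, which means that $F(\theta,\cdot)-q/K$ is convex. ■

The exit point $B_\tau$ does not depend smoothly on $\theta$. To vary the weight, we change the probability measure instead. For $h\in\mathbb R$, let $\psi_h$ solve
$$\tfrac12\psi_h''+h\sqrt{1-\kappa}\,\psi_h'=0,\qquad\psi_h(0)=0,\quad\psi_h(1)=1,$$
and put
$$\theta_h=\psi_h(\theta),\qquad Z_h=\exp\big(hW'_\tau-\tfrac12h^2\tau\big).$$
Then $\theta_h$ is smooth in $(h,\theta)$, $\theta_0=\theta$, and $\partial_h\theta_h|_{h=0}=\sqrt{1-\kappa}\,\theta(1-\theta)>0$. The variables $\tau$ and $|W'_\tau|$ have an exponential moment, uniformly in $\theta$. Thus, for each $s<\infty$, the map $h\mapsto Z_h$ is smooth near $0$ in the $L^s$ norm, with bounds uniform in $\theta$.

For $z=y+\int_0^\tau a'\,dW'$, define $\mathcal Iz=\int_0^\tau a'\,dt$. The Hölder and Burkholder–Davis–Gundy inequalities give
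$$\|\mathcal Iz\|_{s'}\le C\|z\|_s\qquad(1\le s'<s<\infty).\tag{7}$$

**Lemma 2.4** *For each $s>2$ there is $h_0>0$ such that, for $|h|\le h_0$, $u\in(x+V)\cap L^s$ and $z\in(X+V')\cap L^s$,*
$$0\le\mathbb E[Z_hf(u)]-F(\theta_h,x)\le\tfrac K2\,\mathbb E\big[Z_h|z-h\mathcal Iz-\nabla f(u)|^2\big].\tag{8}$$

*Proof.* Let $\mathbb E_h$ denote expectation under $\mathbb P_h=Z_h\mathbb P$. By Girsanov's theorem, $W$ and $W^h_t=W'_t-h(t\wedge\tau)$ form a planar Brownian motion under $\mathbb P_h$. Put $v=z-h\mathcal Iz=y+\int_0^\tau a'\,dW^h$. For small $h$, Hölder's inequality shows that the integrals representing $u$ and $v$ have $\mathbb P_h$-integrable quadratic variations. Hence $\mathbb E_h\langle u,v\rangle=\langle x,y\rangle$.

Up to time $\tau$,
$$d\psi_h(B)=\psi_h'(B)\big(\sqrt\kappa\,dW+\sqrt{1-\kappa}\,dW^h\big).$$
The pair $\big(\int\psi_h'(B)\,dW,\int\psi_h'(B)\,dW^h\big)$, continued after $\tau$ with integrand $1$, is a time change of a planar Brownian motion. In the new time, $\psi_h(B)$ is the process of Definition 1.1 started at $\theta_h$, and its exit point is $B_\tau$.

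Apply Proposition 2.3 to this Brownian motion. We obtain $y^\circ\in X$ and $v^\circ$, equal to $y^\circ$ plus a square-integrable integral against $W^h$, such that $\mathbb E_hf^*(v^\circ)=\langle x,y^\circ\rangle-F(\theta_h,x)$. Since $\mathbb E_h\langle u,v^\circ\rangle=\langle x,y^\circ\rangle$, the Fenchel–Young inequality gives $\mathbb E_hf(u)\ge F(\theta_h,x)$. Symmetrically, $\mathbb E_hf^*(v)\ge F^*(\theta_h,y)$. Now (8) follows as (6) did. ■

**Fact 2.5** *Let $r>2$ and $g\colon X\to\mathbb R$.*

(i) *Suppose that for each $x$ there is a polynomial $P_x$ of degree at most $d$ with $|g(x+\xi)-P_x(\xi)|\le A|\xi|^r$ for all $\xi$. Then $[g]_r\le C(r)A$. If the bound holds for small $\xi$, locally uniformly in $x$ on an open set, then $g$ is of class $C^r$ there.*

(ii) *If $g\in\Gamma_K(X)$ and $[g]_r\le1$, then $\|\nabla^lg\|\le C(r,K)$ for $2\le l\le d$.*

These are the converse of Taylor's theorem and the Landau–Kolmogorov inequality. Their constants do not depend on $n$, because the derivatives of a polynomial at the centre of a ball are bounded in terms of its supremum by restriction to lines and polarization.

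**Theorem 2.6 (regularity)** *Let $f_0,f_1\in\Gamma_K(X)$, $2<r<r_K$, and $[f_0]_r,[f_1]_r<\infty$. Then $F$ is of class $C^r$ on $(0,1)\times X$, and (3) holds with a constant independent of $n$, $p$ and $\theta$.*

*Proof.* The scaling $g\mapsto R^2g(\cdot/R)$ preserves $\Gamma_K(X)$, commutes with (1), and multiplies $[g]_r$ by $R^{2-r}$. We may thus assume that $[f_i]_r\le1$, and for (3) it suffices to prove $[F(\theta,\cdot)]_r\le C(r,K)$. We shall solve the optimality condition up to an error of order $r/2$. Inequality (8) then squares this error.

Let $m=\lceil r/2\rceil-1$, so that $1\le m<r/2\le m+1\le d$. Choose exponents $r_K>s_0>\dots>s_m>r$. Fix $(\theta,x)$, let $u$ be the minimizer in (1), and put $z_0=\nabla f(u)$ and $H=\nabla^2f(u)$. By (4), $u,z_0\in L^{s_0}$.

For $1\le j\le m$ we construct homogeneous polynomials $u_j,z_j$ of degree $j$ in $\zeta=(h,\xi)\in\mathbb R\times X$, with $u_1\in\xi+V$, $u_j\in V$ for $j\ge2$, and $z_j\in X+V'$, such that
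$$Hu_j+R_j+h\mathcal Iz_{j-1}=z_j,\qquad\|u_j\|_{s_j/j}+\|z_j\|_{s_j/j}\le C|\zeta|^j.\tag{9}$$
Here
$$R_j=\sum_{l=2}^j\frac1{l!}\sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}\nabla^{l+1}f(u)[u_{j_1},\dots,u_{j_l}].$$
Suppose that the terms of lower degree have been constructed. By Fact 2.5(ii), Hölder's inequality and (7), the $L^{s_j/j}$ norm of $R_j+h\mathcal Iz_{j-1}$ is at most $C|\zeta|^j$. Since $2<s_j/j<r_K$, Lemma 2.2 applies to the affine map $w\mapsto Hw+R_j+h\mathcal Iz_{j-1}$ and yields (9). The solution depends linearly on the prescribed mean and the inhomogeneous term, so it is a homogeneous polynomial in $\zeta$.

Set $w=\sum_{j=1}^mu_j$ and $U=\sum_{j=1}^m|u_j|^{1/j}$. Then $\|U\|_{s_m}\le C|\zeta|$. Let $Q$ be the sum of the terms $\frac1{l!}\nabla^lf(u)[u_{j_1},\dots,u_{j_l}]$ with $l\ge2$, $1\le j_i\le m$ and $j_1+\dots+j_l\le d$. We claim the pointwise bounds
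$$\Big|\nabla f(u+w)-z_0-\sum_{j=1}^m(Hu_j+R_j)\Big|\le CU^{r/2},\tag{10}$$
$$\big|f(u+w)-f(u)-\langle z_0,w\rangle-Q\big|\le CU^r.\tag{11}$$
Where $U\le1$, Taylor's formula bounds the left-hand sides by $CU^{\min\{m+1,r-1\}}$ and $CU^r$. Where $U>1$, use the Lipschitz continuity of $\nabla f$ and bound the polynomial terms separately. This gives $CU^m$ and $C(U^{2m}+U^d)$. In both cases (10) and (11) follow.

Put $z=\sum_{j=0}^mz_j$. By (9),
$$z-h\mathcal Iz=z_0+\sum_{j=1}^m(Hu_j+R_j)-h\mathcal Iz_m.$$
By (7), the last term is $O(|\zeta|^{m+1})$ in some $L^s$ with $s>2$. Apply Lemma 2.4 to $u+w$ and $z$. Together with (10), (11) and Hölder's inequality, this gives, for small $\zeta$,
$$\Big|F(\theta_h,x+\xi)-\mathbb E\big[Z_h\big(f(u)+\langle z_0,w\rangle+Q\big)\big]\Big|\le C|\zeta|^r.\tag{12}$$

The factor multiplying $Z_h$ is a polynomial in $\zeta$ whose coefficients have a moment of order greater than one. The expectation is therefore smooth near $\zeta=0$. All bounds are uniform for $(\theta,x)$ in a compact subset of $(0,1)\times X$. We invert $h\mapsto\theta_h$ and apply Fact 2.5(i) to conclude that $F$ is of class $C^r$.

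When $h=0$, the terms containing $\mathcal I$ vanish. In that case (9) and (12) hold for all $\xi$ with constants depending only on $r$ and $K$, and the expectation in (12) is a polynomial of degree at most $d$. Fact 2.5(i) gives (3). ■

By a *classical solution* of (2) we mean a solution $G$ that is continuous on $[0,1]\times X$, is $C^2$ on $(0,1)\times X$, and has all its slices $G(\theta,\cdot)$ in one class $\Gamma_L(X)$.

**Theorem 2.7 (Dirichlet problem)** *Under the hypotheses of Theorem 2.6, $F$ is the unique classical solution of (2).*

*Proof.* Constant competitors in (1) give $F\le(1-\theta)f_0+\theta f_1$ and $F^*\le(1-\theta)f_0^*+\theta f_1^*$. These make $F$ upper and lower semicontinuous, respectively, at the boundary.

For $a\in X$, put
$$\mathcal L_aG=\partial_\theta^2G+2\sqrt\kappa\,\langle a,\nabla\partial_\theta G\rangle+\langle\nabla^2G\,a,a\rangle.$$
When $\nabla^2G>0$, set also $\mathcal E(G)=\langle(\nabla^2G)^{-1}\nabla\partial_\theta G,\nabla\partial_\theta G\rangle$. Then $\min_a\mathcal L_aG=\partial_\theta^2G-\kappa\mathcal E(G)$. Moreover, $G^*$ is $C^2$, and at points related by $y=\nabla G(\theta,x)$ we have (see [7, (19)])
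$$\partial_\theta^2G+\partial_\theta^2G^*=\mathcal E(G)=\mathcal E(G^*).\tag{13}$$

Let $\sigma$ be the exit time of $B$ from $(\theta-\delta,\theta+\delta)\subset(0,1)$. We claim that
$$F(\theta,x)\le\mathbb EF(B_\sigma,x+aW_\sigma).$$
Use the integrand $a$ until $\sigma$. Afterwards use the optimal integrand for $(B_\sigma,\eta)$, where $\eta$ is a finitely valued, $\mathcal F_\sigma$-measurable approximation of $x+aW_\sigma$. The claim follows as $\eta\to x+aW_\sigma$ in $L^2$, by (4) and the Lipschitz continuity of $u\mapsto\mathbb Ef(u)$ on bounded subsets of $L^2$.

The law of $(W_\sigma,W'_\sigma)/\delta$ does not depend on $\delta$. It has mean zero, identity covariance and moments of all orders. Letting $\delta\to0$, Taylor's formula and the quadratic growth of $F$ give $\mathcal L_aF\ge0$. Hence $\partial_\theta^2F\ge\kappa\mathcal E(F)$. By Proposition 2.3, the same argument gives $\partial_\theta^2F^*\ge(1-\kappa)\mathcal E(F^*)$. In view of (13), both are equalities.

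Now let $G$ be any classical solution, let $u$ be the minimizer in (1), and put $u_t=\mathbb E[u\mid\mathcal F_t]$. Since $\mathcal L_aG\ge0$ for all $a$, Itô's formula shows that $G(B_t,u_t)$ is a local submartingale before $\tau$. It is dominated by the integrable variable $C(1+\sup_t|u_t|^2)$. Therefore
$$G(\theta,x)\le\mathbb Ef(u)=F(\theta,x).\tag{14}$$
By (13), $G^*$ is a classical solution for $p'$ and the conjugate data, so $G^*\le F^*$ as well. Thus $G=F$. ■

## 3 Sharpness of the Exponent

In the proof of Theorem 2.6, the matrix $H=\nabla^2f(u)$ was treated as an arbitrary random matrix with the given bounds, although it comes from only two deterministic functions. We now show that nothing was lost: additional coordinates can record the whole Brownian path.

**Lemma 3.1** *Let $Y$ be a real, square-integrable, $\mathcal F_\tau$-measurable variable, and let $\varepsilon>0$. There exist $n$, tame $f_0,f_1\in\Gamma_{1+\varepsilon}(\mathbb R^n)$, and $\varphi_0,\varphi_1\in C_c^\infty(\mathbb R^n)$ such that the minimizer $u$ in (1) at $x=0$ satisfies $\|\varphi_{B_\tau}(u)-Y\|_2<\varepsilon$.*

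*Proof.* Let $\mathcal R$ be the set of those $Y$ for which this is possible for every $\varepsilon$. It is closed in $L^2$ and contains $B_\tau$. By density, allowing Borel functions $\varphi_i$ does not change $\mathcal R$. The minimizer for a separable sum is the tuple of the individual minimizers. Hence $\mathcal R$ contains every bounded Lipschitz function of finitely many of its members, and therefore every square-integrable Borel function of them.

Next we show that $\Pi\mathcal R\subset\mathcal R$. Given $f_i,\varphi_i,u$ for $Y$ and $\varepsilon$, define on $\mathbb R^n\times\mathbb R$
$$g_i(y,x)=f_i(y)+\tfrac12x^2+\delta\varphi_i(y)\sin x.$$
For small $\delta$, these functions are tame and belong to $\Gamma_{1+2\varepsilon}$. By (5), their minimizer $(u^\delta,e^\delta)$ at the origin tends to $(u,0)$ in $L^2$ as $\delta\to0$. The last coordinate of the optimality condition reads
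$$-e^\delta/\delta=\Pi\big(\varphi_{B_\tau}(u^\delta)\cos e^\delta\big).$$
The right-hand side tends to $\Pi\varphi_{B_\tau}(u)$, whose distance from $\Pi Y$ is less than $\varepsilon$. Thus $\Pi Y\in\mathcal R$. By subtraction, $\mathcal R$ is also invariant under the projection onto $V'$.

Projecting $B_\tau$ gives $W_\tau,W'_\tau\in\mathcal R$. Since $\Pi(W_\tau^2-W_\tau'^2)=W_\tau^2-\tau$, we also have $\tau\in\mathcal R$. Suppose that $N=\int a\,dW$ and $N'=\int a'\,dW'$, stopped at $\tau$, are bounded in every $L^s$ and have terminal values in $\mathcal R$. Then
$$\int_0^\tau N'a\,dW=\Pi(N_\tau N'_\tau)\in\mathcal R.$$
Apply this twice in succession with $N'=W'$, apply it once with $N'_t=W_t'^2-t$, and subtract. We get $\int_0^\tau t\,a_t\,dW_t\in\mathcal R$. By induction and symmetry, $\mathcal R$ contains $\int_0^\tau t^jdW_t$ and $\int_0^\tau t^jdW'_t$ for all $j\ge0$.

By integration by parts and polynomial approximation, these variables and $\tau$ determine the stopped path measurably. They therefore generate $\mathcal F_\tau$ up to null sets, and martingale convergence completes the proof. ■

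The next construction is a staircase of the kind used by Burkholder [5] and Faraco [8].

**Lemma 3.2** *Let $r\ge r_K$ and $A>0$. There exist $L\in(1,K)$ and real variables $J\in1+V$ and $J'\in1+V'$, bounded above and below by positive constants, such that $1/L\le J'/J\le L$ and $\mathbb EJ^r>A$.*

*Proof.* Fix $L\in(1,K)$ and a small $\eta>0$. Start the pair $(J,J')$ at $(1,1)$. A round that begins at $(c,c)$ has two mean-preserving moves:

1. Move $J$ either to $c/L$, and stop, or to $(1+\eta)c$.
2. Move $J'$ either to $(1+\eta)c/L$, and stop, or to $(1+\eta)c$.

Play at most $N$ rounds. The final ratio $J'/J$ lies in $\{L,1/L,1\}$. The probability of surviving a round is
$$\varpi=\frac{1-1/L}{1+\eta-1/L}\cdot\frac{1-(1+\eta)/L}{(1+\eta)(1-1/L)}=1-r_L\eta+O(\eta^2),$$
and the probability of stopping at its first move is at least $\eta$. Hence, as $\eta\to0$ and $N\eta\to T$,
$$\mathbb EJ^r\ge\eta L^{-r}\sum_{j=0}^{N-1}\big(\varpi(1+\eta)^r\big)^j\longrightarrow L^{-r}\int_0^Te^{(r-r_L)t}dt.$$
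The limit exceeds $A$ if we first take $T$ large and then $L$ close to $K$. Fix parameters for which $\mathbb EJ^r>A$.

Assign consecutive subintervals of $[0,\delta]$ to the moves. Decide each move of $J$ from the increment of $W$ on its interval, and each move of $J'$ from that of $W'$. Then $J-1$ and $J'-1$ are stochastic integrals against $W$ and $W'$, respectively. Finally, replace $J$ and $J'$ by their conditional expectations given $\mathcal F_\tau$. This preserves all the pointwise bounds and changes nothing on $\{\tau>\delta\}$. For small $\delta$ we still have $\mathbb EJ^r>A$. ■

**Theorem 3.3 (sharp threshold)** *Fix $1<p<\infty$, $0<\theta<1$, $K>1$ and $r>2$. There is a constant $C$ such that*
$$[F(\theta,\cdot)]_r\le C\max\{[f_0]_r,[f_1]_r\}$$
*for all $n$ and all tame $f_0,f_1\in\Gamma_K(\mathbb R^n)$ if and only if $r<2K/(K-1)$.*

*Proof.* Sufficiency is contained in Theorem 2.6. Suppose that $C$ exists for some $r\ge r_K$. Let $\Delta\Phi$ be the forward difference of order $d+1$ and step $1$ at $0$ of a function $\Phi$ on $\mathbb R$. If $\Phi$ is $d$ times continuously differentiable, then
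$$\Delta\Phi=\int_{[0,1]^d}\Big(\Phi^{(d)}\big(1+\textstyle\sum t_i\big)-\Phi^{(d)}\big(\sum t_i\big)\Big)dt.$$
Hence $|\Delta\Phi|\le[\Phi]_r$, $\Delta$ annihilates quadratics, and $\Delta(x_+^r)>0$.

Take $L,J,J'$ from Lemma 3.2 and put $H=J'/J$. Choose $\psi\in C_c^\infty(0,\infty)$ that equals $x^r$ on an interval containing the values of $J,2J,\dots,(d+1)J$. We can arrange that $[\psi]_r\le c_r$, with $c_r$ depending only on $r$. Indeed, take $\psi(x)=x_+^r\big(\omega(x/a_1)-\omega(x/a_0)\big)$, where $\omega$ is a fixed cutoff equal to $1$ near $0$, $a_0$ is small and $a_1$ is large.

For small $\varepsilon\ge0$ and an $\mathcal F_\tau$-measurable $G$ with values in $[1/L,L]$, define
$$\Phi_{G,\varepsilon}(x)=\min_{e\in x+V}\mathbb E\big[\tfrac12Ge^2+\varepsilon\psi(e)\big]\qquad(x\in\mathbb R).$$
We claim that
$$|\Delta\Phi_{G,\varepsilon}|\le Cc_r\varepsilon.\tag{15}$$

By (5), $\Phi_{G,\varepsilon}(x)$ is continuous under convergence of $G$ in probability. By Lemma 3.1, truncation and mollification, we may therefore assume that $G=\varphi_{B_\tau}(u)$. Here $u$ is the minimizer at $0$ for some tame $f_0,f_1\in\Gamma_L(\mathbb R^n)$, and the $\varphi_i$ are smooth, have bounded derivatives, and take values in $[1/L,L]$.

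Choose a smooth even function $\chi$ that equals $x^2/2$ near $0$, is constant for large $|x|$, and satisfies $-1/L\le\chi''\le1$. Then $1+(\varphi_i-1)\chi''\in[1/L,L]$. For large $R$, put
$$g_i(y,x)=R^4f_i(y/R^2)+\tfrac12x^2+\big(\varphi_i(y/R^2)-1\big)R^2\chi(x/R)+\varepsilon\psi(x).$$
Up to an error of at most $\varepsilon\|\psi''\|_\infty+O(1/R)$, the Hessian of $g_i$ is block diagonal with spectrum in $[1/L,L]$. Thus $g_i$ is tame and belongs to $\Gamma_K(\mathbb R^{n+1})$. By scaling, $[g_i]_r\le c_r\varepsilon+O(R^{2-r})$. Let $F_R$ be the $p$-average of $g_0,g_1$.

Let $e$ be the minimizer defining $\Phi_{G,\varepsilon}(x)$. The vector $v=\big(R^2\nabla f(u),\,Ge+\varepsilon\psi'(e)\big)$ belongs to $\mathbb R^{n+1}+V'$, and
$$\nabla g_{B_\tau}(R^2u,e)-v=\Big(\chi(e/R)\nabla\varphi_{B_\tau}(u),\ (G-1)\big(R\chi'(e/R)-e\big)\Big)$$
tends to $0$ in $L^2$ as $R\to\infty$. By (6) and dominated convergence,
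$$F_R\big(\theta,(0,x)\big)-R^4\,\mathbb Ef(u)\longrightarrow\Phi_{G,\varepsilon}(x).$$
The assumed estimate, applied to $F_R$, now gives (15).

Finally take $G=H$. For $\varepsilon=0$ the minimizer is $xJ$, because $HJ=J'\in1+V'$. In particular, $\Phi_{H,0}$ is quadratic. The minimizers $e^\varepsilon$ tend to $xJ$ by (5), and
$$\mathbb E\psi(e^\varepsilon)\le\frac{\Phi_{H,\varepsilon}(x)-\Phi_{H,0}(x)}\varepsilon\le\mathbb E\psi(xJ).$$
For $x=0,1,\dots,d+1$, the quotient therefore tends to $x^r\,\mathbb EJ^r$. By (15), $A\,\Delta(x_+^r)\le Cc_r$. This is impossible, since $A$ was arbitrary. ■

**Remark 3.4** Several of the tools above come from earlier work. Formula (1) is the stochastic control form of the Perron envelope suggested in [7, 16]. It is a real analogue of the holomorphic disc formula in [4], where the counterpart of Proposition 2.3 is proved. The perturbation argument in Lemma 2.2 is in the tradition of Meyers [11], and $2K/(K-1)$ is the critical integrability exponent of Astala [2] and Leonetti–Nesi [10]. Higher-order linearization is used in [1] to differentiate homogenized Lagrangians. Changes of measure and of time underlie Krylov's work [9] on degenerate Bellman equations, which gives bounds on derivatives up to second order. To our knowledge, neither classical solvability of (2) nor a threshold for its higher regularity has appeared before.

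## 4 A Singular Solution

With tame data and a tame kernel in $\Gamma_K(X)$, the kernel average is $C^\infty$ by the implicit function theorem. The $p$-average behaves differently, already on the line and for $K$ arbitrarily close to $1$.

**Theorem 4.1 (loss of smoothness)** *Let $1<p<\infty$ and $0<\lambda<2\log K$, and suppose that*
$$\rho_*:=1+\frac p{2\sqrt{p-1}}\sqrt{1+\frac{4\pi^2}{\lambda^2}}$$
*is not an integer. There are tame $f_0,f_1\in\Gamma_K(\mathbb R)$ such that, for all $\theta\in(0,1)$ and $r>\rho_*$, the function $F(\theta,\cdot)$ is not of class $C^r$ near $0$. In particular, the unique classical solution of (2) is not smooth.*

*Proof.* Let $z$ be the increasing solution of $z''=(2\kappa-1)z'^2$ with $z(0)=-\lambda/2$ and $z(1)=\lambda/2$. Thus $z$ is affine if $\kappa=\frac12$, and $e^{(1-2\kappa)z}$ is affine otherwise. Let $J>0$ solve $dJ=-\sqrt\kappa\,z'(B)J\,dW$, $J_0=1$, stopped at $\tau$. By Itô's formula, $J^\rho\Phi(z(B))$ is a local martingale whenever
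$$\Phi''-\big(1+2\kappa(\rho-1)\big)\Phi'+\kappa\rho(\rho-1)\Phi=0.\tag{16}$$
The discriminant of (16) is $1-4\kappa(1-\kappa)(\rho-1)^2$. It equals $-4\pi^2/\lambda^2$ at $\rho=\rho_*$.

If $1\le\rho<\rho_*$, then (16) has a positive solution on $[-\lambda/2,\lambda/2]$. The local martingale is then a positive supermartingale, so $J$ is bounded in $L^\rho$. Since $\rho_*>2$, we get $J_\tau\in1+V$.

If $\rho>\rho_*$, then some solution of (16) has consecutive zeros in $[-\lambda/2,\lambda/2]$ on either side of $z(\theta)$. If $\mathbb EJ_\tau^\rho$ were finite, Doob's inequality would make the local martingale uniformly integrable. Stopping at those zeros would give $\Phi(z(\theta))=0$, a contradiction. Thus $\mathbb EJ_\tau^\rho=\infty$.

Put $c_i=e^{z(i)}$. By Itô's formula, $e^{z(B)}J$ has neither a drift nor a $dW$ term, so $c_{B_\tau}J_\tau\in e^{z(\theta)}+V'$. Let $\psi\in C_c^\infty(0,\infty)$ be nonnegative, nonzero and so small that $f_i=c_iq+\psi\in\Gamma_K(\mathbb R)$. The functions
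$$\psi_i(x):=c_iq(x)-f_i^*(c_ix)=\min_y\big\{c_iq(x-y)+\psi(y)\big\}$$
are continuous, nonzero, and satisfy $0\le\psi_i\le\psi$. Set $\Psi=F(\theta,\cdot)-e^{z(\theta)}q$. Testing (1) with $xJ_\tau$, and the dual problem with $xc_{B_\tau}J_\tau$, gives
$$\mathbb E\psi_{B_\tau}(xJ_\tau)\le\Psi(x)\le\mathbb E\psi(xJ_\tau).$$
By Tonelli's theorem, $\int_0^\infty\Psi(x)x^{-\rho-1}dx$ is comparable to $\mathbb EJ_\tau^\rho$. As $\Psi$ is bounded, this integral converges at $0$ for $1\le\rho<\rho_*$ and diverges at $0$ for $\rho>\rho_*$.

If $\Psi$ were of class $C^r$ near $0$ with $r>\rho_*$, then either $\Psi(x)\sim cx^j$ with $c\ne0$ and $j$ an integer, or $\Psi(x)=O(x^r)$. The threshold of convergence would be an integer or at least $r$. Neither is possible. ■

**Remark 4.2** For $p=2$ we have $\rho_*\to2$ as $\lambda\to\infty$. So, even for $n=1$, the second derivatives have no Hölder exponent independent of $K$. Theorem 3.3 concerns constants independent of $n$. We do not determine the best exponent in a fixed dimension.

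## 5 Application to Norms

In this section, $f_0,f_1\in\Gamma_K(X)$ are positively homogeneous of degree two. Squared norms are the main example. Such data are in general not twice differentiable at the origin, so we first show that the optimal martingale stays away from it.

**Lemma 5.1** *Let $x\ne0$, let $u$ be the minimizer in (1), and put $u_t=\mathbb E[u\mid\mathcal F_t]$. There are $\eta,C>0$, depending only on $K$, such that $\mathbb E\sup_t|u_t|^{-\eta}\le C|x|^{-\eta}$.*

*Proof.* Let $v=\nabla f(u)$ and $v_t=\mathbb E[v\mid\mathcal F_t]$. Since $\nabla f(0)=0$, both $|u|^2$ and $|v|^2$ are at most $K\langle u,v\rangle$. The process $\langle u_t,v_t\rangle$ is a uniformly integrable martingale. At any stopping time $\sigma$ we therefore have $|v_\sigma|\le K|u_\sigma|$ and $\mathbb E[|u|^2\mid\mathcal F_\sigma]\le K^2|u_\sigma|^2$.

Let $\sigma_j$ be the first time that $|u_t|=2^{-j}|x|$, and let $\varpi=\mathbb P(\sigma_{j+1}=\infty\mid\mathcal F_{\sigma_j})$. On $\{\sigma_j<\infty\}$, optional stopping and the Cauchy–Schwarz inequality give $1\le\frac12+K\sqrt\varpi$. Hence $\mathbb P(\sigma_j<\infty)\le\big(1-\frac1{4K^2}\big)^j$, which proves the lemma. ■

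**Theorem 5.2 (interpolation of norms)** *Let $f_0,f_1\in\Gamma_K(X)$ be positively homogeneous of degree two and smooth away from $0$. There is $\gamma=\gamma(K)>0$ such that $F$ is of class $C^{2+\gamma}$ and solves (2) on $(0,1)\times(X\setminus\{0\})$. It is the unique homogeneous classical solution, where differentiability is required only for $x\ne0$.*

*Proof.* Homogeneity of $F$ follows from (1). Homogeneity of the data gives, for $0<\gamma\le1$ and $x,x+w\ne0$,
$$\|\nabla^2f_i(x+w)-\nabla^2f_i(x)\|\le C\big(|w|/|x|\big)^\gamma.$$
Fix $2<s<s_1<s_0<r_K$ and follow the proof of Theorem 2.6 with $r=2+\gamma$, $m=1$ and $d=2$. The matrix $H$ is defined because $u\neq0$ almost surely. The last estimate, used with exponents $\gamma/2$ and $\gamma$, yields (10) and (11) with
$$U=|u_1|\,|u|^{-\gamma/r}.$$
For sufficiently small $\gamma=\gamma(K)$ we have $r<s$, and Lemma 5.1 and Hölder's inequality give $\|U\|_s\le C|\zeta|$, locally uniformly in $x\ne0$. Hence (12) holds, and $F$ is of class $C^r$ there.

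The derivation of (2) in Theorem 2.7 needs only quadratic growth and smoothness near the point considered. The comparison (14) remains valid because $u_t$ never vanishes, and the same is true for the conjugate data. ■

Cordero-Erausquin and Klartag conjectured that $\theta\mapsto-\log\int e^{-F(\theta,\cdot)}$ is convex when $p=2$ and the data are squared norms [7, Conjecture 10]. For related negative results, see Magazinov's appendix to [13] and E. Milman's spectral bound [12]. Our last example shows that the conjecture fails for the classical solutions of Theorem 5.2.

**Example 5.3** Let $n=p=2$, $A=\operatorname{diag}(1,-1)$, $g_s=\frac12\|\cdot\|_{\ell_s}^2$, and $G_s(\theta,x)=g_s(e^{\theta A}x)$. Suppose that $x_1x_2\ne0$, and put $y=\nabla g_s(x)$ and $\mu=(|x_1|^s-|x_2|^s)/\|x\|_{\ell_s}^s$. Direct differentiation gives
$$\langle\nabla^2g_s(x)Ax,Ax\rangle=\|x\|_{\ell_s}^2\big(\mu^2+(s-1)(1-\mu^2)\big).$$
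The same formula holds for $g_s^*=g_{s'}$ at $y$, where $1/s+1/s'=1$, with the same value of the norm and the same $\mu$. Hence
$$\min_a\mathcal L_aG_s(0,x)=\tfrac12\Big(\langle\nabla^2g_s(x)Ax,Ax\rangle-\langle\nabla^2g_s^*(y)Ay,Ay\rangle\Big)=\tfrac12(s-s')\|x\|_{\ell_s}^2(1-\mu^2).$$

Let $G=G_2+G_4$. By linear invariance and continuity, $\mathcal L_aG\ge0$ for all $a$ and all $x\ne0$, while $G$ does not solve (2). The data $f_i=G(i,\cdot)$ are squared norms that satisfy the hypotheses of Theorem 5.2. The argument for (14) gives $G\le F$, and $G\ne F$.

Since $\det e^{\theta A}=1$, the integral $\int e^{-G(\theta,\cdot)}$ does not depend on $\theta$. Thus $-\log\int e^{-F(\theta,\cdot)}$ takes equal values at $0$ and $1$ and a larger value somewhere in between. It is not convex.
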